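# Tight Sample Complexity of the Random Shopper Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Shopper Model ranks at most $n$ products by the stationary distribution of a mixture of $k$ Markov chains with restart probability $\lambda$. Ieong, Mishra and Sheffet (2012) proved that $O(\frac{k}{\epsilon^2}\log\frac{k}{\lambda\epsilon\delta})$ examples give uniform convergence over the mixture weights. We determine the right number up to an absolute constant, in all five parameters at once. For fixed $\lambda$ it is $\Theta(\epsilon^{-2}\log(k/\delta))$, which improves the dependence on $k$ exponentially. We also determine, up to an absolute constant, the number of labels needed to learn the model. For fixed $\lambda$ and $\delta$ it is $\Theta(\sqrt k/\epsilon)$ when $k\le\epsilon^{-2}$, and $\Theta(\epsilon^{-2}\log(2k\epsilon^2))$ otherwise. Thus uniform convergence can demand polynomially more data than learning does.

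## 1. Introduction

A shopper's preference between two products can reverse when a third is displayed. Ieong, Mishra and Sheffet (2012) introduced the Random Shopper Model (RSM) to capture such reversals. Every feature is a Markov chain on the displayed products, and the ranking comes from the stationary distribution of a weighted mixture of these chains. Their main theorem says that with
$$m=O\Big(\frac{k}{\epsilon^2}\log\frac{k}{\lambda\epsilon\delta}\Big)$$
examples, the sample error of every weight vector is within $\epsilon$ of its true error, with probability $1-\delta$.

We know of no later improvement for this model. General tools, namely chaining and the pseudo-dimension bound of Goldberg and Jerrum (1995), give $O(\epsilon^{-2}(k\log\min\{n,1/\lambda\}+\log(1/\delta)))$. This still pays for every feature. Yet a shopper consults only about $1/\lambda$ features between restarts, and the weights influence her walk only through the multiset of features she consults. Counting these multisets leads to the correct answer, which is shown in Table 1.

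| Number of features | Uniform convergence | Learning |
|---|---|---|
| $k\le \frac1{n\lambda}$ | $\frac{k\log n}{\epsilon^2}$ | $\frac{k\log n}{\epsilon}$ |
| $\frac1{n\lambda}\le k\le\frac1\lambda$ | $\frac{k}{\epsilon^2}\log\frac2{k\lambda}$ | $\frac{k}{\epsilon}\log\frac2{k\lambda}$ |
| $\frac1\lambda\le k\le\frac1{\lambda\epsilon^2}$ | $\frac{\log(2k\lambda)}{\lambda\epsilon^2}$ | $\frac{\sqrt{k/\lambda}}{\epsilon}$ |
| $k\ge\frac1{\lambda\epsilon^2}$ | $\frac{\log(2k\lambda)}{\lambda\epsilon^2}$ | $\frac{\log(2k\lambda\epsilon^2)}{\lambda\epsilon^2}$ |

*Table 1.* Sample complexity up to absolute constants. For confidence $1-\delta$, add $\epsilon^{-2}\log(1/\delta)$ for uniform convergence and $\epsilon^{-1}\log(1/\delta)$ for learning.

**Contributions** Section 3 replaces the theorem of Ieong et al. by an optimal one. Section 4 gives a learner that uses the optimal number of labels. It predicts with a median of RSMs, which unlabeled instances can turn into a single weight vector. We also show that any weight vector that fits the data is optimal up to a factor $O(\sqrt{\log(1/\epsilon)})$, and up to a constant in the first and last rows of the table. Section 5 proves the matching lower bounds. All results concern sample size, and we make no claim about running time.

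## 2. The Random Shopper Model

An *instance* $x$ consists of a context of at most $n$ products, $k$ row-stochastic matrices $T(1),\dots,T(k)$ on the context (the *topologies*), and a distinguished product $u$. A *weight vector* $w$ is a distribution on $[k]$. Write $T(w)=\sum_i w(i)T(i)$, and let $\nu$ be the uniform distribution on the context. The shopper restarts from $\nu$ with probability $\lambda$ and otherwise follows $T(w)$. Her stationary distribution is the unique solution of
$$p^\intercal=\lambda\nu^\intercal+(1-\lambda)\,p^\intercal T(w).\tag{1}$$
The prediction of $w$ on $x$ is $f_w(x)=p_u$.

We use two formulas for $f_w$. Put $\pi_t=\lambda(1-\lambda)^t$, so that $\sum_t t\pi_t\le1/\lambda$, and put
$$\kappa_x(i_1,\dots,i_t)=\nu^\intercal T(i_1)\cdots T(i_t)e_u\in[0,1].$$
Iterating (1) gives
$$f_w(x)=\sum_{t\ge0}\pi_t\,\mathbf E\,\kappa_x(I_1,\dots,I_t),\qquad I_1,I_2,\dots\text{ iid from }w.\tag{2}$$
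Cramer's rule gives
$$f_w(x)=A_x(w)/\Delta_x(w),\qquad \Delta_x(w)=\det\big(I-(1-\lambda)T(w)\big),\tag{3}$$
where $A_x$ and $\Delta_x$ are polynomials of degree at most $n$. For a weight vector $w$ we have $\Delta_x(w)>0$, because $\det(I-zT(w))$ has no zero in $0\le z<1$.

**The Learning Problem** A sample $S$ consists of $m$ iid instances from a distribution $D$, labeled by $f^*=f_{w^*}$ for an unknown $w^*$. To avoid measurability questions, we take $D$ to have countable support. For a predictor $f$, let $\mathrm{err}_D(f)=\mathbf E_D|f-f^*|$, and let $\mathrm{err}_S(f)$ be the corresponding sample average. Call $w$ *consistent* with $S$ if $\mathrm{err}_S(f_w)=0$.

**Problem 2.1.** *Find the least sample sizes $m_{\rm unif}$ and $m_{\rm learn}$ for which the following hold with probability at least $1-\delta$, for all $D$ and $w^*$.*

- *With $m_{\rm unif}$ examples, $\sup_w|\mathrm{err}_D(f_w)-\mathrm{err}_S(f_w)|\le\epsilon$.*
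- *With $m_{\rm learn}$ examples, a suitable learner, the same for all $D$ and $w^*$, outputs a predictor $f$ with $\mathrm{err}_D(f)\le\epsilon$.*

Ieong et al. ask the learner to output weights. Theorem 4.1 treats this requirement too.

Throughout, $k,n\ge2$, $0<\lambda\le1/2$, and $\epsilon,\delta$ are at most a small absolute constant. All hidden constants are absolute. One may take $n=\infty$, meaning finite contexts of unbounded size.

**The Complexity Function** Let
$$\phi(s)=k\ln(1+s/k)+s\ln(1+k/s),\qquad\phi(0)=0.$$
Since $\phi'(s)=\ln(1+k/s)$, this function is increasing and concave. The number of multisets of size $s$ from $[k]$ is at most $\binom{k+s}{s}\le e^{\phi(s)}$. With $a=\min\{k,s\}$ and $b=\max\{k,s\}$,
$$a\max\{1,\ln(1+b/a)\}\le\phi(s)\le a\big(1+\ln(1+b/a)\big).\tag{4}$$
The complexity of RSM at scale $\gamma$ will be
$$d(\gamma)=\phi\Big(\min\Big\{\frac1{\lambda\gamma^2},\,kn\Big\}\Big).$$
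It is nonincreasing in $\gamma$, and concavity gives
$$d(\gamma/a)\le a^2d(\gamma)\qquad(a\ge1).\tag{5}$$

## 3. Sample Complexity

Uniform convergence is governed by the coarsest scale. By (4), the following theorem gives the middle column of Table 1.

**Theorem 3.1.**
$$m_{\rm unif}=\Theta\Big(\frac{d(1)+\log(1/\delta)}{\epsilon^2}\Big).$$
*The upper bound also holds when instances and labels in $[0,1]$ come from an arbitrary joint distribution.*

The lower bound is proved in Section 5. For the upper bound, fix instances $x_1,\dots,x_m$ and let
$$\mathrm{Rad}=\mathbf E_\xi\sup_w\frac1m\sum_j\xi_jf_w(x_j),$$
where the $\xi_j$ are independent random signs.

**Lemma 3.2.** $\mathrm{Rad}=O(\sqrt{d(1)/m})$.

*Proof of the upper bound in Theorem 3.1.* The absolute loss is $1$-Lipschitz and lies in $[0,1]$. By symmetrization, contraction and McDiarmid's inequality (Bartlett & Mendelson, 2002), with probability $1-\delta$ the largest deviation is $O(\mathbf E\,\mathrm{Rad}+\sqrt{\log(1/\delta)/m})$. Now apply Lemma 3.2. □

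*Proof of Lemma 3.2.* Since $d(1)=\min\{\phi(1/\lambda),\phi(kn)\}$, we prove two bounds.

Fix $t$ in (2), and condition on the multiset $\{I_1,\dots,I_t\}$. All of its orderings are equally likely, so the conditional expectation of $\kappa_x$ does not depend on $w$. Hence the functions $x\mapsto\mathbf E\,\kappa_x(I_1,\dots,I_t)$ all lie in the convex hull of at most $e^{\phi(t)}$ fixed functions with values in $[0,1]$. Massart's lemma bounds the Rademacher average of this hull by $\sqrt{2\phi(t)/m}$. As $\sqrt\phi$ is concave and increasing,
$$\mathrm{Rad}\le\sum_t\pi_t\sqrt{2\phi(t)/m}\le\sqrt{2\phi(1/\lambda)/m}.$$

The second bound is the argument of Goldberg and Jerrum (1995). By (3), $f_w(x)-y$ has the sign of a polynomial in $w$ of degree at most $n$. By Warren's theorem in the form they use, $M\ge k$ such polynomials have at most $(8enM/k)^k$ sign patterns. So the pseudo-dimension is $O(k\log n)=O(\phi(kn))$. A $[0,1]$-valued class of pseudo-dimension $V$ has Rademacher average $O(\sqrt{V/m})$, by Dudley's integral and the packing bound of Haussler (1995). □

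## 4. An Optimal Learning Algorithm

Learning is governed by a different scale. Define
$$\gamma_*=\min\big\{1,\max\{\epsilon,(k\lambda)^{-1/2}\}\big\},\qquad R=\gamma_*\,d(\gamma_*).$$
By (4), $R/\epsilon$ is the last column of Table 1, up to constants.

**Theorem 4.1.**

*(a) We have*
$$m_{\rm learn}=\Theta\Big(\frac{R+\log(1/\delta)}{\epsilon}\Big).$$
*The lower bound holds even for learners that know $D$.*

*(b) With the same order of labeled examples, and $O(m_{\rm unif})$ further unlabeled instances, the learner can output a weight vector.*

*(c) With $O\big((R\sqrt{\log(1/\epsilon)}+\log(1/\delta))/\epsilon\big)$ examples, with probability $1-\delta$ every consistent $w$ has error at most $\epsilon$. The factor $\sqrt{\log(1/\epsilon)}$ can be dropped if $k\le1/(n\lambda)$ or $k\ge1/(\lambda\epsilon^2)$.*

The learner appears in Figure 1. It is the subsampling scheme of Hanneke (2016), with a median in place of a majority vote. We discard examples so that $|S|$ is a power of $4$.

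> Procedure $\mathrm{Fit}(S;S')$, which returns a list of weight vectors:
>
> 1. If $|S|=1$, return one $w$ consistent with $S\cup S'$, chosen by a fixed rule.
> 2. Otherwise split $S$ into four consecutive parts $S_0,S_1,S_2,S_3$ of equal size.
> 3. For $i=1,2,3$, let $H_i=\mathrm{Fit}\big(S_0;\ S'\cup\bigcup_{j\in\{1,2,3\}\setminus\{i\}}S_j\big)$.
> 4. Return the concatenation of $H_1,H_2,H_3$.
>
> Output $\hat f$, the pointwise median of the predictors $f_w$ with $w$ in $\mathrm{Fit}(S;\emptyset)$.

*Figure 1.* The learning algorithm.

Say that a predictor *$\gamma$-errs* at $x$ if it differs from $f^*(x)$ by more than $\gamma$. The analysis rests on a bound for one scale.

**Lemma 4.2** (Main Lemma). *Let $\gamma,q\in(0,1]$ and $\ell=\ln(16/q)$. The probability that some $w$ consistent with $S$ $\gamma$-errs on a set of mass greater than $q$ is at most*
$$\exp\big(17\,d(\gamma/\sqrt\ell)-mq/16\big).$$

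We first deduce the upper bounds of Theorem 4.1. The next claim is Hanneke's induction. It uses the lemma only for constant $q$, which removes the dependence on $\ell$.

**Claim 4.3.** *Fix $\gamma\in(0,1]$, $\delta\in(0,1)$ and a correctly labeled sample $S'$. Put $C=10^5$, $V=136\,d(\gamma)$ and $a=V+\ln(6/\delta)$. Let $W$ be the set where at least half of $\mathrm{Fit}(S;S')$ $\gamma$-errs. Then $D(W)\le Ca/m$ with probability at least $1-\delta$.*

*Proof.* The case $m=1$ is trivial. For $m>1$, let $W_i$ be the set where at least half of $H_i$ $\gamma$-errs. Apply induction with confidence parameter $\delta/6$, conditionally on $S_1,S_2,S_3$. Except with probability $\delta/6$,
$$D(W_i)\le4C\big(V+\ln(36/\delta)\big)/m\le8Ca/m.$$

Let $W_i'\subseteq W_i$ be the subset where at least a quarter of the members of the other two lists also $\gamma$-err. At a point of $W$, the three error fractions sum to at least $3/2$. So one of them is at least $1/2$, and the other two sum to at least $1/2$. Thus $W\subseteq\bigcup_iW_i'$, and it suffices to show $D(W_i')\le Ca/(3m)$.

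The set $W_i$ is independent of $S_i$, and both other lists are consistent with $S_i$. Condition on $W_i$. We may assume $D(W_i)>Ca/(3m)$. By the Chernoff bound, $S_i$ has at least $Ca/24$ points in $W_i$, except with probability $e^{-Ca/96}\le\delta/12$. Given their number, these points are iid from $D(\cdot\mid W_i)$.

Apply Lemma 4.2 to this conditional distribution with $q=1/96$. Here $\ell<8$, so by (5) the failure probability is at most $e^{V-2a}\le\delta/12$. Otherwise, each member of the other two lists $\gamma$-errs on at most a $1/96$ fraction of $W_i$. Markov's inequality then gives
$$D(W_i')\le\tfrac4{96}D(W_i)\le Ca/(3m).$$
The failure probabilities sum to at most $3(\delta/6+\delta/12+\delta/12)=\delta$. □

The second claim shows that the scale $\gamma_*$ dominates all others.

**Claim 4.4.** *For $\gamma\in[\epsilon/8,1]$,*
$$\gamma\,d(\gamma)=O(R)\cdot\min\{\gamma/\gamma_*,\gamma_*/\gamma\}^{1/2}.$$
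*If $\gamma_*>\epsilon$, this holds for all $\gamma\in(0,1]$.*

*Proof.* Let $c\ge1$. For $s\ge k$, the bounds $\phi'(s)\le k/s$ and $\phi(s)\ge k$ give $\phi(cs)\le(1+\ln c)\phi(s)$. For $s\le k$, (4) gives $\phi(s/c)\le\frac{2+\ln c}{c}\phi(s)$. Put $s_*=1/(\lambda\gamma_*^2)$ and let $a>1$.

- If $\gamma=a\gamma_*$, then $\gamma_*<1$, so $s_*\le k$. Hence $\gamma d(\gamma)\le R(2+2\ln a)/a$.
- If $\gamma=\gamma_*/a$ and $\gamma_*>\epsilon$, then $s_*\ge k$. Hence $\gamma d(\gamma)\le R(1+2\ln a)/a$.
- If $\gamma=\gamma_*/a$ and $\gamma_*=\epsilon$, then $a\le8$ and (5) suffices. □

*Proof of the upper bounds in Theorem 4.1.* Let $\gamma_j=2^{-j}$, and choose $J$ with $\epsilon/8<\gamma_J\le\epsilon/4$. Every $[0,1]$-valued predictor satisfies
$$\mathrm{err}_D(f)\le\gamma_J+\sum_{j=1}^J\gamma_j\,D(|f-f^*|>\gamma_j).\tag{6}$$

(a) Where the median $\gamma$-errs, so does at least half of the list. Apply Claim 4.3 at each scale $\gamma_j$ with confidence parameter $2^{-j}\delta$. Claim 4.4 gives $\sum_{j\le J}\gamma_jd(\gamma_j)=O(R)$. So with probability $1-\delta$,
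$$\mathrm{err}_D(\hat f)\le\epsilon/4+O\big((R+\log(1/\delta))/m\big).$$
This is at most $\epsilon/3$ for $m$ of the stated order.

(b) Run (a) with $\delta/2$. Label fresh instances by $\hat f$, and let $w$ minimize the sample error against these labels. Theorem 3.1, with parameters $\epsilon/6$ and $\delta/2$, gives
$$\mathbf E_D|f_w-\hat f|\le\mathbf E_D|f^*-\hat f|+\epsilon/3\le2\epsilon/3.$$
Hence $\mathrm{err}_D(f_w)\le\epsilon$.

(c) Put $\ell_j=\ln(16\cdot4^{J-j})$ and
$$q_j=4^{j-J}+\frac{16}m\Big(17\,d(\gamma_j/\sqrt{\ell_j})+\ln(2^j/\delta)\Big).$$
Note that $\ln(16/q_j)\le\ell_j$. By Lemma 4.2, with probability $1-\delta$, for all $j$ every consistent $w$ $\gamma_j$-errs on mass at most $q_j$. (This is trivial if $q_j>1$.) By (6),
$$\mathrm{err}_D(f_w)\le\frac{3\epsilon}4+O\Big(\frac{\Sigma+\log(1/\delta)}m\Big),\qquad\Sigma=\sum_{j\le J}\gamma_j\,d(\gamma_j/\sqrt{\ell_j}).$$

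If $k\ge1/(\lambda\epsilon^2)$, then $\gamma_*=\epsilon$, and (5) and Claim 4.4 give
$$\Sigma=O(R)\sum_{j\le J}\ell_j2^{-(J-j)/2}=O(R).$$
Otherwise $\gamma_*>\epsilon$. Replace each $\ell_j$ by the largest one, $\ell_1=O(\log(1/\epsilon))$, and apply Claim 4.4 to the geometric sequence $\gamma_j/\sqrt{\ell_1}$. This gives $\Sigma=O(R\sqrt{\ell_1})$. Finally, if $k\le1/(n\lambda)$, then $R=\phi(kn)$, and the sharper bound is Claim 4.6 below with $q=\epsilon$. □

It remains to prove the Main Lemma. Sampling features from $w$, as Schapire et al. (1998) do for voting classifiers, suggests rounding $w$ to an empirical distribution. But $f_w$ is not linear in $w$, so this rounding is biased. We instead estimate the terms of (2) without bias, by U-statistics. The resulting predictor need not be an RSM.

**Claim 4.5.** *For each integer $s\ge1$ there is a set $G_s$ of at most $e^{\phi(s)}$ predictors with the following property. For every $w$ there is a random $g\in G_s$ such that, for all $x$ and all $\gamma\in(0,1]$,*
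$$\Pr\big[|g(x)-f_w(x)|>\gamma\big]\le2e^{-\lambda s\gamma^2/4}.$$

*Proof.* Draw $I_1,\dots,I_s$ iid from $w$. For $t\le s$, let $U_t(x)$ be the average of $\kappa_x(I_{j_1},\dots,I_{j_t})$ over all ordered $t$-tuples of distinct indices in $[s]$. Set $g=\sum_{t=0}^s\pi_tU_t$. This function depends only on the multiset $\{I_1,\dots,I_s\}$, and we let $G_s$ consist of the functions given by all multisets.

Fix $x$. The term $U_0$ is not random. For $t\ge1$ we use the representation of Hoeffding (1963): $U_t$ is an average, over permutations of $[s]$, of means of $\lfloor s/t\rfloor\ge s/(2t)$ independent variables in $[0,1]$. Hoeffding's lemma and convexity give, for all real $\eta$,
$$\mathbf E\,e^{\eta(U_t-\mathbf EU_t)}\le e^{\eta^2t/(4s)}.$$
Let $Z=\sum_{t=1}^s\pi_t\sqrt t\le\lambda^{-1/2}$. Then $g-\mathbf Eg$ is a convex combination, with coefficients $\pi_t\sqrt t/Z$, of the variables $Z(U_t-\mathbf EU_t)/\sqrt t$. By convexity again, $\mathbf E\,e^{\eta(g-\mathbf Eg)}\le e^{\eta^2/(4\lambda s)}$. Therefore
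$$\Pr[|g-\mathbf Eg|>\gamma/2]\le2e^{-\lambda s\gamma^2/4}.$$
By (2), $|\mathbf Eg-f_w|\le\sum_{t>s}\pi_t\le e^{-\lambda s}\le1/(\lambda s)$. If $\lambda s\gamma^2\ge2$, this is at most $\gamma/2$ and we are done. Otherwise the claimed bound exceeds $1$. □

Small contexts call for an algebraic argument. Counting sign patterns would lose a factor $\log(1/q)$, so we follow the irreducible components of the solution set instead.

**Claim 4.6.** *The probability that some consistent $w$ has $D(f_w\ne f^*)>q$ is at most $(2n)^ke^{-mq/2}$.*

*Proof.* Call a weight vector *bad* if $D(f_w\ne f^*)>q$. Let $h_x=A_x-f^*(x)\Delta_x$. By (3), this polynomial has degree at most $n$, and it vanishes at a weight vector $w$ exactly when $f_w(x)=f^*(x)$.

We use Bézout's inequality (Heintz, 1983) in the following form. If $Y\subseteq\mathbb C^k$ is an irreducible variety on which $h_x$ does not vanish identically, then the irreducible components of $Y\cap\{h_x=0\}$ have dimension $\dim Y-1$ and total degree at most $n\deg Y$.

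Maintain a list of irreducible varieties, each containing a bad vector, that covers all bad vectors consistent with the examples so far. Start with $\mathbb C^k$. (If no vector is bad, there is nothing to prove.) On example $x$, keep each $Y$ on which $h_x$ vanishes identically. Replace every other $Y$ by those components of $Y\cap\{h_x=0\}$ that contain a bad vector. Define
$$\Phi=\sum_Y(2n)^{\dim Y}\deg Y.$$
Replacing $Y$ at least halves its contribution. Since $Y$ contains a bad vector, it is replaced with probability greater than $q$. Thus after $m$ examples, $\mathbf E\Phi\le(2n)^k(1-q/2)^m$. A nonempty list has $\Phi\ge1$, so Markov's inequality finishes the proof. □

*Proof of Lemma 4.2.* Since $k\ln(2n)\le2\phi(kn)$, Claim 4.6 gives the bound $\exp(17\phi(kn)-mq/16)$. It remains to prove the bound with $\phi(\ell/(\lambda\gamma^2))$ in place of $\phi(kn)$.

Take $s=\lceil16\ell/(\lambda\gamma^2)\rceil$, so that $\phi(s)\le17\phi(\ell/(\lambda\gamma^2))$. For $g\in G_s$, let $F_g=\{|g-f^*|>\gamma/2\}$. Suppose that $w$ is consistent and $\gamma$-errs on a set $E$ with $D(E)>q$. Draw $g$ from Claim 4.5. At each $x$, we have $|g(x)-f_w(x)|>\gamma/2$ with probability at most $q/8$. So the fraction of $S$ lying in $F_g$ and the mass $D(E\setminus F_g)$ both have expectation at most $q/8$.

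By Markov's inequality, the first exceeds $q/4$ with probability at most $1/2$, and the second exceeds $q/2$ with probability at most $1/4$. Hence some $g\in G_s$ has $D(F_g)\ge q/2$, while at most a $q/4$ fraction of $S$ lies in $F_g$. For a fixed $g$, the Chernoff bound gives this event probability at most $e^{-mq/16}$. A union bound over $G_s$ completes the proof. □

## 5. Lower Bounds

A single real label can reveal all of $w^*$, so shattering with a margin does not by itself bound $m_{\rm learn}$ from below. We need instances whose labels take exactly two values.

**Definition 5.1** (Exact shattering). *Instances $x_1,\dots,x_M$ are* exactly shattered with gap $\Gamma$ *if there are reals $\beta_1,\dots,\beta_M$ such that every $\sigma\in\{0,1\}^M$ has a weight vector $w_\sigma$ with $f_{w_\sigma}(x_j)=\beta_j+\Gamma\sigma_j$ for all $j$.*

**Lemma 5.2.** *There is an absolute constant $c\in(0,1)$ such that, whenever $\min\{1,(k\lambda)^{-1/2}\}\le\gamma\le1$, some $M\ge c\,d(\gamma)$ instances are exactly shattered with a gap $\Gamma\ge c\gamma$.*

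In the next two proofs, $x_0$ is an extra instance whose topologies are all the identity. Its label does not depend on $w$.

*Proof of the lower bound in Theorem 3.1.* Apply the lemma with $\gamma=1$, and let $w^*=w_{(0,\dots,0)}$. On $\{x_0,\dots,x_M\}$, the loss of $w_\sigma$ is $\Gamma$ times the indicator of $\{x_j:\sigma_j=1\}$. Every subset, or its complement, has this form. So for any $D$ on these points, the largest deviation is at least $\Gamma$ times the total variation distance between $D$ and the empirical distribution.

For small $\alpha$ and $\delta$, estimating a distribution on $M+1\ge2$ points within total variation $\alpha$, with confidence $1-\delta$, requires $\Omega((M+\log(1/\delta))/\alpha^2)$ samples (see Canonne, 2020). Take $\alpha=\epsilon/\Gamma$. □

*Proof of the lower bound in Theorem 4.1.* We follow Ehrenfeucht et al. (1989). Suppose $M$ instances are exactly shattered with gap $\Gamma\ge32\epsilon$, and put $\rho=16\epsilon/\Gamma\le1/2$. Let $D$ give mass $\rho/M$ to each of them and the remaining mass to $x_0$. Let $w^*=w_\sigma$ for a uniformly random $\sigma$.

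Condition on the learner's randomness and on a labeled sample that misses at least $M/2$ of the instances. The missed bits of $\sigma$ are independent and uniform. So with probability at least $1/2$, the prediction is off by at least $\Gamma/2$ on at least $M/4$ instances. The error is then at least $\rho\Gamma/8=2\epsilon$.

If $m\le M/(4\rho)$, such a sample occurs with probability at least $1/2$, by Markov's inequality. For every $m$, it occurs with probability at least $(1-\rho)^m\ge e^{-2\rho m}$. Hence, for $\delta<1/4$,
$$m_{\rm learn}\ge\max\Big\{\frac{\Gamma M}{64\epsilon},\ \frac{\Gamma\ln(1/(2\delta))}{32\epsilon}\Big\}.$$

Assume $\epsilon\le c/32$. Lemma 5.2 with $\gamma=1$ gives the term $\Omega(\log(1/\delta)/\epsilon)$. With $\gamma=\min\{1,32\gamma_*/c\}$, it gives $\Gamma\ge32\epsilon$ and, by (5), $\Gamma M\ge c^2\gamma d(\gamma)\ge c^3R/32$. □

We now prove Lemma 5.2 from three constructions, in which the restart probability may be any number in $(0,1)$. The first places independent problems on disjoint blocks of features.

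**Claim 5.3.** *Let $BK\le k$ and $\lambda'=B\lambda/(B\lambda+1-\lambda)$. Suppose $M$ instances are exactly shattered using $K$ features and restart probability $\lambda'$. Then $BM$ instances are exactly shattered using $k$ features and restart probability $\lambda$, with the same gap and context size.*

*Proof.* Choose $B$ disjoint blocks of $K$ features. For each block, make a copy of every instance, with its topologies placed in that block and the identity elsewhere. Given weight vectors $w^1,\dots,w^B$ on $K$ features, put $w^b/B$ on block $b$ and zero on unused features. A copy in block $b$ then has mixture $(1-\frac1B)I+\frac1BT(w^b)$, and (1) becomes
$$\Big(\lambda+\frac{1-\lambda}B\Big)p^\intercal=\lambda\nu^\intercal+\frac{1-\lambda}B\,p^\intercal T(w^b).$$
This is (1) for $w^b$ and $\lambda'$. The vectors $w^b$ can be chosen independently. □

**Claim 5.4.** *With two products, two features exactly shatter one instance with gap $1-\lambda$. For integers $r,b\ge1$, with two products, $64r2^b$ features exactly shatter $rb$ instances with gap $(1-\lambda)/(4\sqrt r)$.*

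*Proof.* Given a sign vector $z$ indexed by the features, let both rows of $T(i)$ equal $(\frac{1+z_i}2,\frac{1-z_i}2)$, and let $u$ be the first product. Then
$$f_w=\tfrac12+\tfrac{1-\lambda}2\langle w,z\rangle.$$
Taking $z=(1,-1)$ proves the first statement.

The second uses a Kashin-type representation (Kashin, 1977). Let $N=64r$, and draw $a_1,\dots,a_N$ independently and uniformly from $\{\pm1\}^r$. For a unit vector $v$, Khintchine's inequality gives $\mathbf E|\langle a_1,v\rangle|\ge1/2$. Symmetrization and contraction give
$$\mathbf E\sup_{\|v\|_2=1}\Big(\mathbf E|\langle a_1,v\rangle|-\frac1N\sum_i|\langle a_i,v\rangle|\Big)\le2\sqrt{r/N}=\frac14.$$
So we can fix the $a_i$ with $\frac1N\sum_i|\langle a_i,v\rangle|\ge\|v\|_2/4$ for all $v$. The left side is the support function of $\{\frac1N\sum_iy_ia_i:y\in[-1,1]^N\}$. This convex set therefore contains the Euclidean ball of radius $1/4$.

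Index the features by $(i,\zeta)\in[N]\times\{\pm1\}^b$. For $(j,l)\in[r]\times[b]$, take the instance given by $z^{jl}(i,\zeta)=a_i(j)\zeta_l$. Given signs $\sigma_{jl}\in\{\pm1\}$, the ball inclusion lets us choose $y_{il}\in[-1,1]$ with $\frac1N\sum_iy_{il}a_i(j)=\sigma_{jl}/(4\sqrt r)$ for all $j,l$. Then
$$w(i,\zeta)=\frac1N\prod_{l=1}^b\frac{1+y_{il}\zeta_l}2$$
is a weight vector, and $\langle w,z^{jl}\rangle=\sigma_{jl}/(4\sqrt r)$. □

In the last construction the walk estimates $w$ by counting. A matrix inversion then makes the labels exact.

**Claim 5.5.** *If $b\ge1$ and $\min\{n,1/\lambda\}\ge2^{4b+12}$, then two features exactly shatter $b$ instances with gap $1/2$.*

*Proof.* Let $N=2^b$ and $t=16N^2$. The products are $15t^2$ copies of a root $(0,0)$, the pairs $(j,h)$ with $1\le j\le t$ and $0\le h\le j$, and two absorbing products $u,v$. There are at most $16t^2=2^{4b+12}$ of them.

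For $j<t$, the first topology moves $(j,h)$ to $(j+1,h+1)$, and the second moves it to $(j+1,h)$. Let $\hat a(h)$ be an element of $[N]$ nearest to $Nh/t$. Given a vector $y\in[-1,1]^N$, both topologies move $(t,h)$ to $u$ with probability $(1+y_{\hat a(h)})/2$, and to $v$ otherwise.

For $a\in[N]$, let $w_a=(a/N,1-a/N)$. By (2), $f_{w_a}$ is the probability that a walk under $T(w_a)$, started from $\nu$ and run for $\tau\sim\pi$ steps, ends at $u$. Let $Q_{aa'}$ be the probability that this walk takes a step out of some $(t,h)$ with $\hat a(h)=a'$. The matrix $Q$ does not depend on $y$. Its row sums are at most $1$, and they are all equal, because the coordinate $j$ advances deterministically. Thus
$$f_{w_a}=\beta+\tfrac12(Qy)_a,$$
where $\beta$ depends on neither $a$ nor $y$.

The walk starts outside the roots with probability at most $1/16$. Also $\Pr[\tau\le t]\le\lambda(t+1)\le1/16$. For $h\sim\mathrm{Bin}(t,a/N)$, Chebyshev's inequality gives $\Pr[\hat a(h)\ne a]\le N^2/t=1/16$. Hence $Q_{aa}\ge3/4$, so $\|I-Q\|_\infty\le1/2$ and $\|Q^{-1}\|_\infty\le2$.

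For any $z\in\{\pm1\}^N$ we may therefore take $y=Q^{-1}z/2$, which gives $f_{w_a}=\beta+z_a/4$. Identify $[N]$ with $\{\pm1\}^b$. For the $l$-th instance, let $z_a$ be the $l$-th sign of $a$. □

*Proof of Lemma 5.2.* Since $\lambda\le1/2$, the restart probability in Claim 5.3 satisfies
$$\lambda'\le B\lambda,\qquad1-\lambda'\ge\frac1{1+2B\lambda}.$$

*Case $k\lambda\le2^{10}$.* Let $L=\min\{n,1/(k\lambda)\}$. As $\gamma\ge2^{-5}$, (5) gives
$$d(\gamma)\le2^{10}\phi(kL)\le2^{10}k\big(1+\ln(1+L)\big).$$
Use $B=\lfloor k/2\rfloor$ blocks of two features. If $L<2^{16}$, Claim 5.4 gives one instance per block, with gap at least $1/(1+2^{10})$. If $L\ge2^{16}$, note that $\min\{n,1/\lambda'\}\ge L$. Claim 5.5 then gives $\lfloor(\log_2L-12)/4\rfloor=\Omega(\log L)$ instances per block, with gap $1/2$. Either way, Claim 5.3 yields $\Omega(d(\gamma))$ instances.

*Case $k\lambda>2^{10}$.* Let $s=1/(\lambda\gamma^2)\le k$. Take $B=\lfloor1/\lambda\rfloor$ and $r=\max\{1,\lfloor2^{-10}\gamma^{-2}\rfloor\}$. Then
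$$2^{-12}s\le Br\le\min\{s,2^{-10}k\}.$$
Take $b=\lfloor\log_2(k/(64Br))\rfloor$, so that $B\cdot64r2^b\le k$ and $b\ge\max\{4,\log_2(k/s)-7\}$. Claims 5.3 and 5.4 give
$$Brb=\Omega\big(s(1+\ln(1+k/s))\big)=\Omega(d(\gamma))$$
instances, with gap $(1-\lambda')/(4\sqrt r)\ge\gamma/12$. □

## 6. Related Work

**Learning Random Walks:** The closest work is Ieong et al. (2012), whose proof combines a grid on the simplex with a perturbation bound for stationary distributions. Backstrom and Leskovec (2011) and Bogolubsky et al. (2016) study optimization methods for related parametrizations of PageRank. Du, Huang and Sharma (2025) prove tight pseudo-dimension bounds for tuning label propagation. The $k\log n$ upper bound for uniform convergence is a routine use of Goldberg and Jerrum (1995). Our results identify when it is tight and give the correct bound everywhere else.

**Convex Combinations:** A walk of one step is linear in $w$, like a voting classifier. The passage from random rounding to a generalization bound in Lemma 4.2 is due to Schapire et al. (1998). Grønlund et al. (2019) prove lower bounds for voting classifiers, and Larsen and Schalburg (2025) prove a tight margin bound. These results concern linear votes and binary labels. RSM requires a rounding that respects walks of unbounded length, and hard instances with exact real labels.

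**Realizable Regression:** Attias et al. (2023) characterize learnability in realizable regression. The recursion in Figure 1 and its analysis come from Hanneke (2016), and Larsen and Ritzert (2022) earlier combined it with a margin bound. Høgsgaard, Larsen and Zou (2026) analyze medians of interpolators at a fixed error threshold. We claim no novelty for the aggregation rule. Our contribution is to find the complexity $d(\gamma)$ of RSM and the scale that determines the absolute error.

**Polynomial Identities:** Bézout's inequality is used to control random evaluations of a polynomial family in the correct test sequences of Heintz and Schnorr (1980); see also Pardo and Sebastián (2021). Claim 4.6 is an argument of this kind for an arbitrary distribution.

## 7. Future Work

One statistical question remains. If the learner must output a single weight vector and has no unlabeled instances, our bounds in the two middle rows of Table 1 differ by a factor $O(\sqrt{\log(1/\epsilon)})$. We do not know whether any such loss is necessary.

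Our learner also needs to find consistent weights, and it would be useful to know when this can be done in polynomial time. Finally, the hard instances use arbitrary topologies, as the model permits. Topologies derived from rankings of prices or ratings may need fewer examples.
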